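\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{ex}[thm]{Example}

\newcommand{\sC}{\mathcal{C}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}

\title[Distribution-Free Learning and the Analytical Hierarchy]{Distribution-Free Learning, Effective Concept Classes, and the Analytical Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the index set of EMX learnable concept classes is $m$-complete $\Sigma^1_2$, and that the same holds for proper multiclass PAC learning. The classes are computable enumerations of $\Pi^0_1$ classes with a real parameter, the learners are Borel, and the distribution is unrestricted. Even for Calvert's effective concept classes, which are countable and for which PAC learnability is $\Sigma^0_3$, EMX learnability is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard. It follows in ZFC that no combinatorial dimension, scale-sensitive dimension, or forbidden infinite tree characterizes learnability in Vapnik's general setting, even for countable classes.
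\end{abstract}

\maketitle

\section{Introduction}

The degree of an index set measures how far the definition of a property can be simplified. Learnability, for instance, is defined by saying that some learner succeeds on every distribution, which takes two quantifiers over the reals. For binary classification, the VC dimension eliminates both of them \cite{BEHW}, and Calvert calculated what remains.

\begin{thm}[Calvert \cite{Calvert}]
Within the set of indices for effective concept classes, finiteness of the VC dimension, and hence PAC learnability, is $m$-complete $\Sigma^0_3$.
\end{thm}

Related calculations, also in the arithmetic hierarchy, appear in \cite{Sterkenburg}. In this paper we show that just outside binary classification neither quantifier can be eliminated.

\subsection{EMX Learning}

In Vapnik's general setting \cite{Vapnik,SSSS}, a learner uses a random sample to find a hypothesis of nearly minimal expected loss. When the loss takes only the values $0$ and $1$, a hypothesis can be identified with the set on which its loss is $0$. The task is then to find a concept of nearly maximal probability. It was named \emph{EMX learning}, for ``estimating the maximum,'' in \cite{BHMSY}.

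\begin{dfn}
Let $\sC=(c_a : a\in I)$ be a family of subsets of $2^\omega$, where $I$ is a Polish space of \emph{names} and the relation $x\in c_a$ is Borel.
\begin{enumerate}
\item A \emph{learner} with sample size $m$ is a Borel function $A:(2^\omega)^m\times 2^\omega\to I$. Its last argument is a sequence $r$ of fair coin tosses.
\item For a Borel probability measure $P$ on $2^\omega$, let $\val(A,P)$ be the expectation of $P(c_{A(\vec x,r)})$, where $\vec x$ is drawn from $P^m$.
\item The class $\sC$ is \emph{EMX learnable} if for every $\epsilon>0$ there is a learner $A$ such that $\val(A,P)\geq P(c_a)-\epsilon$ for all $P$ and all $a$.
\item The class is \emph{realizably learnable} if the same holds for those $P$ and $a$ with $P(c_a)=1$.
\end{enumerate}
\end{dfn}

By Markov's inequality, this agrees with the formulation in terms of $\epsilon$ and $\delta$. A countable class of finite VC dimension is EMX learnable, but there are quite different reasons for learnability.

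\begin{ex}\label{chain}
Let $G_0\subseteq G_1\subseteq\cdots$ be Borel sets with union $2^\omega$, and let $N$ be least such that $G_N$ contains a sample of size $m$. Among $m+1$ points, at most one enters the chain strictly later than all the others. By symmetry, $\E P(G_N)\geq 1-\frac1{m+1}$. Thus any class containing such a chain is EMX learnable.
\end{ex}

\begin{ex}\label{multi}
Given $\sC$, let $h_a(x)=*$ if $x\in c_a$ and $h_a(x)=a$ otherwise, and let $\sH(\sC)=(h_a:a\in I)$. This construction comes from \cite{DS}; see also \cite{ADDST}. The multiclass problem $\sH(\sC)$ is \emph{properly} PAC learnable, that is, learnable by Borel learners which output names, if and only if $\sC$ is realizably learnable.

Indeed, if the target is $h_a$ and $P(c_a)=1$, then all labels are $*$ and the error of $h_b$ is $1-P(c_b)$. This gives one direction. For the other, let $A$ be a realizable learner for $\sC$ with accuracy $\epsilon$ and sample size $m\geq 1/\epsilon$. If some label is a name, output it. Otherwise the sample is distributed according to $P(\,\cdot\mid c_a)^m$, and we run $A$. With $p=P(c_a)$, the expected error is at most $p^m(1-p+\epsilon)\leq2\epsilon$.
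\end{ex}

\subsection{The Search for a Dimension}

Learnability in the general setting is equivalent to the existence of a stable rule which approximately minimizes the empirical loss \cite{SSSS}. That criterion still quantifies over learners. One would like instead a property of the class itself, such as the DS dimension, which characterizes improper multiclass learning \cite{BCDMY}, or the infinite trees which govern universal learning \cite{BHMvHY}.

The closest earlier work is that of Ben-David, Hrube\v s, Moran, Shpilka, and Yehudayoff \cite{BHMSY}. For finitely supported distributions and arbitrary learners, they showed that EMX learnability of the finite subsets of $[0,1]$ is independent of ZFC. They concluded that no dimension of finite character can be proved to characterize it. Asilis, Devic, Dughmi, Sharan, and Teng \cite{ADDST} carried the independence over to proper multiclass learning. Lechner and Ben-David \cite{LB} excluded finitary characterizations of several other tasks.

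The argument of \cite{BHMSY} uses an uncountable class, and Hart \cite{Hart} observed that the functions it requires cannot be Borel. It therefore leaves open what happens for measurable learners or for countable classes. We prove the following, with the terms as defined in Section \ref{concepts}.

\begin{thm}\label{main} \rule{0in}{0in}
\begin{enumerate}
\item For parametrized concept classes, EMX learnability is $m$-complete $\Sigma^1_2$.
\item For effective concept classes, it is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard.
\item Both statements also hold for proper PAC learnability of $\sH(\sC)$.
\end{enumerate}
\end{thm}

Each concept used for $\Sigma^1_1$-hardness is a clopen set together with finitely many points. This is as simple as possible, since for countable classes of clopen sets the problem is arithmetical (Proposition \ref{clopen}). We do not determine the exact degree in (2), and we make no claim about non-measurable learners.

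The use of $\Sigma^1_2$-completeness to exclude a characterization follows the example of Todor\v cevi\'c and Vidny\'anszky \cite{TV} in Borel combinatorics. The main new step is Theorem \ref{core}, which extracts an infinite path through a tree from any learner for an associated class.

\section{Concept Classes and Trees}\label{concepts}

\begin{dfn} \rule{0in}{0in}
\begin{enumerate}
\item (Calvert \cite{Calvert}) An \emph{effective concept class} is a computable sequence of indices for $\Pi^0_1$ classes $c_n\subseteq2^\omega$ such that, for each $n$, the set of strings with an extension in $c_n$ is computable.
\item A \emph{parametrized concept class} is a computable sequence of indices for $\Pi^0_1$ classes $F_n\subseteq2^\omega\times2^\omega$. Its concepts are the sections $c_{n,\theta}=\{x:(\theta,x)\in F_n\}$.
\end{enumerate}
\end{dfn}

The second definition admits the familiar examples, such as closed half-spaces or polygons in a cube, with arbitrary real coefficients. It does not make PAC learnability harder to recognize. To say that given $F_n$'s shatter $d$ points is to assert the existence of points and parameters satisfying finitely many $\Pi^0_1$ and $\Sigma^0_1$ conditions. By compactness this is $\Sigma^0_2$, so finite VC dimension remains $\Sigma^0_3$.

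We identify $2^\omega$ with the power set of $\omega$, and $n$ with $\{0,\dots,n-1\}$. We set $\max\emptyset=-1$ and $\min\emptyset=\infty$. A \emph{tree} is a nonempty set $T$ of finite subsets of $\omega$ such that $\tau\cap n\in T$ whenever $\tau\in T$ and $n\in\omega$. A \emph{path} through $T$ is an infinite set $e$ with $e\cap n\in T$ for all $n$. Listing the gaps of a set identifies these trees computably with the usual subtrees of $\omega^{<\omega}$. A path through the union of two trees is a path through one of them. The \emph{Schreier tree}
\[\sS=\{\tau:|\tau|\leq\min\tau\}\]
has no path.

\begin{dfn}
For finite $\tau$ and $M\subseteq\omega$, let $\#(\tau,M)$ be the number of distinct values of $|M\cap a|$ for $a\in\tau$. Let
\[c_\tau=\{M:\#(\tau,M)>\min M\}\cup\{M:M\subseteq[0,\max\tau]\}.\]
For a tree $T$, let $\sC_T=(c_\tau:\tau\in T\cup\sS)$.
\end{dfn}

Thus an infinite instance $M$ cuts $\omega$ into intervals, and it belongs to $c_\tau$ when $\tau$ meets more than $\min M$ of them. Since $\#(\tau,M)\leq\max\tau+1$, the condition $\#(\tau,M)>\min M$ depends only on $M\cap[0,\max\tau]$. So $c_\tau$ is the union of a clopen set and finitely many computable points. If $T$ is computable, then $\sC_T$ is an effective concept class, uniformly in $T$.

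\begin{prop}\label{path}
If $e$ is infinite, then the sets $c_{e\cap N}$, for $N\in\omega$, increase to $2^\omega$. In particular, if $T$ has a path, then $\sC_T$ is EMX learnable.
\end{prop}

\begin{proof}
Clearly $\tau\subseteq\tau'$ implies $c_\tau\subseteq c_{\tau'}$. If $M$ is finite, then $M\subseteq[0,\max(e\cap N)]$ for large $N$. If $M$ is infinite, then $\#(e\cap N,M)$ tends to infinity. Now apply Example \ref{chain}.
\end{proof}

\section{Upper Bounds for the Index Sets}

\begin{prob}
Determine the $m$-degree of the set of indices for EMX learnable classes.
\end{prob}

As in \cite{Calvert}, we work \emph{within} the set of indices for classes of the given kind: a definition need only be correct on that set, and a reduction must take its values there.

Our general reference for effective descriptive set theory is \cite{Mosch}. Every Borel function is $\Delta^1_1(z)$ for some real $z$, and anything arithmetical in finitely many $\Delta^1_1(z)$ reals is $\Delta^1_1(z)$. We also use the following.

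\begin{thm}[see \cite{Kechris}]\label{quant}
Let $B\subseteq 2^\omega\times 2^\omega$ be $\Sigma^1_1(z)$. Then the relations ``the section $B_y$ has Lebesgue measure greater than $q$'' and ``$B_y$ is comeager in the basic open set $U$'' are $\Sigma^1_1(z)$, where $q$ ranges over the rationals. The same holds for $\Pi^1_1(z)$, and hence for $\Delta^1_1(z)$.
\end{thm}

The first assertion extends to a variable measure $P$, since $P$ is the image of Lebesgue measure under a quantile function which is uniformly arithmetical in $P$.

\begin{prop}\label{upper}
For parametrized concept classes, and so also for effective ones, EMX learnability and realizable learnability are $\Sigma^1_2$.
\end{prop}

\begin{proof}
The codes for Borel functions form a $\Pi^1_1$ set, on which evaluation has both a $\Sigma^1_1$ and a $\Pi^1_1$ definition. The number $\val(A,P)$ is the measure of $\{(\vec x,r,x):x\in c_{A(\vec x,r)}\}$. By Theorem \ref{quant}, it is a $\Pi^1_1$ condition that $d$ codes a learner $A$ of sample size $m$ with $\val(A,P)\geq P(c_a)-\epsilon$ for all $P$ and $a$. This remains so if we restrict to the case $P(c_a)=1$. Learnability says that for every rational $\epsilon>0$ there are such $m$ and $d$, and $\Sigma^1_2$ is closed under number quantifiers.
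\end{proof}

For clopen concepts one can do much better. Call a learner \emph{finite} if it reads only a bounded number of bits of its examples and its coin tosses.

\begin{prop}\label{clopen}
A sequence $(c_n)$ of clopen sets is EMX learnable if and only if for every $\epsilon>0$ there is $m$ such that for every $N$ some finite learner $B_N$ of sample size $m$ satisfies
\begin{equation}\label{finite}
\val(B_N,P)\geq\max_{n\leq N}P(c_n)-\epsilon\quad\text{for all }P.
\end{equation}
For clopen sets given by canonical indices, this condition is $\Pi^0_4$.
\end{prop}

\begin{proof}
Let $A$ be a learner with accuracy $\epsilon/2$ and sample size $m$, and fix $N$. For a finite learner $B$ of sample size $m$, the function
\[\phi_B(P)=\max_{n\leq N}P(c_n)-\val(B,P)\]
is continuous on the compact space of probability measures. Let $\pi$ be a probability measure on that space. If the sample is drawn from $\int P^m\,d\pi(P)$, then finite learners can agree with $A$ with probability arbitrarily close to $1$. Hence $\inf_B\int\phi_B\,d\pi\leq\epsilon/2$. Finite learners are closed under dyadic mixtures, so the uniform closure of the set of all $\phi_B$ is convex. By the minimax theorem, $\inf_B\max_P\phi_B(P)\leq\epsilon/2$, which gives (\ref{finite}).

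Conversely, suppose $m$ and the $B_N$ are given, and take $K\geq(m+1)^2/\epsilon$. For $U$ drawn from $P^K$, let $P_U$ be its empirical measure, and let $N(U)$ be the least $n$ maximizing $P_U(c_n)$. The law of $m+1$ independent draws from $P_U$, averaged over $U$, is within $\epsilon$ of $P^{m+1}$ in total variation. Applying (\ref{finite}) to $P_U$, we get
\[\val(B_N,P)\geq\E\max_{n\leq N}P_U(c_n)-2\epsilon\geq\sup_nP(c_n)-\Pr[N(U)>N]-2\epsilon.\]
Now draw $\lceil1/\epsilon\rceil$ independent batches $U_j$, set $N=\max_jN(U_j)$, and run $B_N$ on fresh examples. By symmetry, $\Pr[N(U)>N]$ has expectation at most $\epsilon$, so this learner has accuracy $3\epsilon$.

Finally, for rational $\epsilon$, condition (\ref{finite}) is a system of polynomial inequalities on a finite-dimensional simplex, and so is decidable.
\end{proof}

\section{Extracting a Path from a Learner}

We now prove a strong converse to Proposition \ref{path}. Fix a real $z$ for the whole section.

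\begin{thm}\label{core}
Let $T$ be a $\Delta^1_1(z)$ tree with no $\Delta^1_1(z)$ path, let $A$ be a $\Delta^1_1(z)$ learner for $\sC_T$, and let $\eta>0$. Then there is a finitely supported $P$ such that $P(c)=1$ for some $c\in\sC_T$, but $\val(A,P)<\eta$.
\end{thm}

The distribution will be uniform on instances $M_1,\dots,M_K$, where $K$ is much larger than the sample size. When the learner does not see $M_i$, its output should meet few of the intervals cut out by $M_i$. The difficulty is that the bound on their number is $\min M_i$, which we must announce in the instances before the learner acts. The bound must therefore be independent of the learner and of the tree.

Fix $K$. A \emph{letter} is a subset of $\{1,\dots,K\}$, and a \emph{word} is a finite sequence of letters. An infinite sequence $\xi$ of letters codes the tuple $\vec M\in(2^\omega)^K$ with $M_i=\{n:i\in\xi(n)\}$. We write $[w]$ for the basic open set of tuples whose code extends $w$. For $G\subseteq\{1,\dots,K\}$, a \emph{$G$-word} is a word all of whose letters are subsets of $G$.

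\begin{dfn}
A \emph{continuation} is a $\Delta^1_1(z)$ sequence $X=(X_n:n\in\omega)$ of words. It is a \emph{$G$-continuation} if every $X_n$ is a $G$-word. For a word $w$, we write $wX$ for the concatenation of $w$ with $X_{|w|}$. The product $XY$ is the continuation determined by $w(XY)=(wX)Y$.
\end{dfn}

What a continuation appends depends only on the length of what came before. This will let us build a word from right to left. The next lemma says that any continuation can be hidden from a given function by enclosing it between two others, and that the one on the right can be chosen first. Its use of a minimal subsystem is borrowed from the proofs of recurrence theorems in topological dynamics \cite{Furstenberg}.

\begin{lem}\label{hide}
Let $T$ be a tree with no $\Delta^1_1(z)$ path, let $\rho$ be a $\Delta^1_1(z)$ function from words to $T$, and let $G\subseteq\{1,\dots,K\}$. There is a $G$-continuation $R$ such that for every $G$-continuation $X$ there is a $G$-continuation $L$ with
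\[\rho(uLXR)\cap\bigl[\,|uL|,|uLX|\,\bigr)=\emptyset\quad\text{for every word }u.\]
\end{lem}

\begin{proof}
A \emph{table of level $n$} is a function from the words of length $n$ to the subsets of $n$. There are finitely many tables of each level. If $g$ has level $n+|v|$, where $v$ is a $G$-word, define a table $g^v$ of level $n$ by
\[g^v(w)=g(wv)\cap n.\]
Note that $(g^v)^{v'}=g^{v'v}$.

Let $\Omega$ consist, at each level $n$, of the tables $w\mapsto\rho(wr)\cap n$, where $r$ is a $G$-word. These tables take their values in $T$. Call a subset of $\Omega$ \emph{admissible} if it contains a table of every level and is closed under the operations $g\mapsto g^v$. The set $\Omega$ itself is admissible, so the admissible sets form a nonempty $\Pi^0_1(\Omega)$ class. Let $\Omega^*$ be its lexicographically least member, under a computable listing of all tables. Then $\Omega^*$ is arithmetical in $\rho$, and no proper subset of it is admissible.

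For each $n$, let $f_n$ be the first table of level $n$ in $\Omega^*$, and let $R_n$ be the first $G$-word witnessing that $f_n\in\Omega$. This defines $R$. Writing $f(w)=f_{|w|}(w)$, we have
\[f(w)=\rho(wR)\cap|w|\in T.\]

Now let $X$ be a $G$-continuation. For each $N$, the table $g_N=(f_{N+|X_N|})^{X_N}$ has level $N$ and belongs to $\Omega^*$. The tables $g_N^v$, for all $N$ and all $G$-words $v$ of length at most $N$, form an admissible subset of $\Omega^*$. By minimality, every $f_n$ is one of them. In other words, for each $n$ there is a $G$-word $v_n$ such that
\begin{equation}\label{recur}
f(wv_nX)\cap n=f(w)\quad\text{for all }w\text{ of length }n.
\end{equation}
Take the first such $v_n$.

Fix $n$. We claim that there is a $G$-word $\ell$ such that, for every $u$ of length $n$, the set $f(u\ell X)$ has no element $\geq|u\ell|$. Suppose not. Let $t_0$ be the empty word, and define $G$-words
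\[\ell_s=t_sv_{n+|t_s|},\qquad t_{s+1}=\ell_sX_{n+|\ell_s|}.\]
For every $u$ of length $n$, equation (\ref{recur}) shows that $f(ut_s)$ is an initial segment of $f(ut_{s+1})$. By our supposition, applied to $\ell_s$, it is a proper initial segment for at least one $u$. There are finitely many $u$, so for one of them $\bigcup_sf(ut_s)$ is infinite. This set is a $\Delta^1_1(z)$ path through $T$, a contradiction.

Let $L_n$ be the first $\ell$ as in the claim. Then $L$ is arithmetical in $f$ and $X$, and it has the required property.
\end{proof}

The following proposition plays the part which Kuratowski's theorem on set mappings \cite{Kuratowski} plays in the independence result of \cite{BHMSY}; see \cite{Hart}.

\begin{prop}\label{free}
Let $T$ be a tree with no $\Delta^1_1(z)$ path, and let $k=3^K+3$. For $1\leq i\leq K$, let $F_i:(2^\omega)^K\to T$ be a $\Delta^1_1(z)$ function which does not depend on its $i$th argument. Then there are infinite sets $M_1,\dots,M_K$, each with least element $k$, and a partition of $(k,\infty)$ into at most $k-1$ intervals, such that for each $i$ no interval meets both $M_i$ and $F_i(\vec M)$.
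\end{prop}

\begin{proof}
Let $\rho_i(w)=\tau$ if $F_i$ has value $\tau$ on a comeager subset of $[w]$, and let $\rho_i(w)=\emptyset$ if there is no such $\tau$. Call $w$ \emph{decisive} if the first case holds for every $i$. These notions are $\Delta^1_1(z)$ by Theorem \ref{quant}. Flipping a fixed finite set of bits of $M_i$ is a homeomorphism which preserves $F_i$. Hence $\rho_i(w)$ is unchanged if $i$ is deleted from some letters of $w$.

Every word has a decisive extension, by the Baire property. Every extension of a decisive word is decisive, with the same values $\rho_i$. Treating the finitely many words of each length in turn, we obtain a continuation $C$ such that $wC$ is decisive for every $w$.

Order $\{-1,0,1\}^K$ lexicographically, and for $s$ in this set let $G_s=\{i:s_i=0\}$. For $1\leq i\leq K$ and $p\in\{-1,0,1\}^{i-1}$, put
\[p^-=(p,-1,0,\dots,0),\qquad p^+=(p,1,0,\dots,0).\]
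Every nonzero $s$ has exactly one of these forms, and $G_{p^-}=G_{p^+}$. We choose a $G_s$-continuation $Y_s$ for each $s$, \emph{in decreasing order of $s$}. Products of the $Y_s$ are always written in increasing order.

\emph{Case 1: $s=(0,\dots,0)$.} Let $Y_s=C$.

\emph{Case 2: $s=p^+$, where $|p|=i-1$.} Let $Z$ be the product of the $Y_t$ with $t>p^+$. Apply Lemma \ref{hide} to $G=G_{p^+}$ and $\rho(w)=\rho_i(wZ)$, and let $Y_{p^+}$ be the resulting $R$.

\emph{Case 3: $s=p^-$, where $|p|=i-1$.} Let $G$, $Z$, and $R$ be as they were for $p^+$. Let $X$ be the product of the $Y_t$ with $p^-<t<p^+$. Each such $t$ begins with $p$, so $G_t\subseteq G\cup\{i\}$. Deleting $i$ from every letter therefore turns $X$ into a $G$-continuation $X'$. Let $Y_{p^-}$ be the $L$ which Lemma \ref{hide} provides for $X'$. The words of $X$ and $X'$ have the same lengths, and $\rho_i$ ignores $i$, so for every $u$ we have
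\begin{equation}\label{miss}
\rho_i(uLXRZ)\cap\bigl[\,|uL|,|uLX|\,\bigr)=\emptyset.
\end{equation}

Let $u_0$ consist of $k$ empty letters followed by the letter $\{1,\dots,K\}$, and let $w=u_0\prod_sY_s$. This word is decisive, by Case 1. Let $J_s$ be the interval of positions in $w$ contributed by $Y_s$. If $s_i\neq0$, then $i$ occurs in no letter in $J_s$. If $s_i=0$, then $p^-<s<p^+$ for $p=(s_1,\dots,s_{i-1})$, and $\rho_i(w)$ misses $J_s$ by (\ref{miss}).

Extend $w$ by empty letters to a word $w'$ whose length exceeds every element of every $\rho_i(w)$. For comeager many $\vec M\in[w']$, every $M_i$ is infinite and $F_i(\vec M)=\rho_i(w)$ for every $i$. Take such an $\vec M$. The required partition consists of the nonempty intervals among the $J_s$, the interval $[\,|w|,|w'|\,)$, which misses every $M_i$, and the interval $[\,|w'|,\infty)$, which misses every $F_i(\vec M)$.
\end{proof}

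The output of a learner is random, and we need to summarize its distribution by a single finite set. Let $0<\gamma<1$, and let $q$ be a probability measure on a tree $T$. Set $a_{-1}=-1$. For as long as possible, let $a_j$ be least such that
\[q\{\tau:\tau\cap(a_{j-1},a_j]\neq\emptyset\}>\gamma.\]
The process stops, because $q\{\tau:\max\tau>a\}$ tends to $0$. Call the finite set $\{a_0,a_1,\dots\}$ the \emph{$\gamma$-skeleton} of $q$. An interval, finite or infinite, which misses the skeleton is met by $\tau$ with $q$-probability at most $\gamma$. Let $T^\gamma$ be the tree of initial segments of $\gamma$-skeletons of probability measures on $T$.

\begin{lem}\label{skeleton}
If $T$ is $\Delta^1_1(z)$ and $T^\gamma$ has a $\Delta^1_1(z)$ path, then so does $T$.
\end{lem}

\begin{proof}
Let $a_0<a_1<\cdots$ be the path, and let $D_j\subseteq2^\omega$ be the clopen collection of sets which meet $(a_{j-1},a_j]$. For each $r$, some probability measure on $T$ gives each of $D_0,\dots,D_r$ mass greater than $\gamma$. Hence some finitely supported rational one does; let $q_r$ be the first.

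Regard the $q_r$ as measures on $2^\omega$. The usual diagonal argument gives a weak limit $q$ of a subsequence, arithmetically in $(q_r)$. This $q$ is concentrated on the closed set $\{e:\forall n\ e\cap n\in T\}$. Also $q(D_j)\geq\gamma$ for all $j$, so $q(\limsup_jD_j)\geq\gamma$. Thus the infinite sets have positive measure.

Call $\tau$ \emph{heavy} if the infinite sets with initial segment $\tau$ have positive $q$-measure. This property is arithmetical in $q$. The empty set is heavy, and every heavy set is in $T$. By countable additivity, every heavy $\tau$ has a heavy extension $\tau\cup\{a\}$ with $a>\max\tau$. Taking the least such $a$ at each step gives the path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
We may assume $\sS\subseteq T$. Let $m$ be the sample size of $A$. Choose $K\geq2$ with $m/K<\eta/2$, let $k=3^K+3$, and choose $\gamma\in(0,1)$ with $k\gamma<\eta/2$.

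For $\vec M\in(2^\omega)^K$, let $q_i(\vec M)$ be the distribution of the output of $A$ on $M_{j_1},\dots,M_{j_m}$, where the indices are drawn independently and uniformly from $\{1,\dots,K\}\setminus\{i\}$. Let $F_i(\vec M)$ be its $\gamma$-skeleton. Then $F_i$ does not depend on $M_i$, and it is $\Delta^1_1(z)$ by Theorem \ref{quant}. Its values lie in $T^\gamma$, which has no $\Delta^1_1(z)$ path by Lemma \ref{skeleton}. Take $\vec M$ and the partition given by Proposition \ref{free}.

Fix $i$, and draw $\tau$ from $q_i(\vec M)$. Each interval of the partition which meets $M_i$ misses the skeleton. So, with probability at least $1-k\gamma$, the set $\tau$ misses all of these intervals. The function $a\mapsto|M_i\cap a|$ is constant on each of the other intervals, and also on $[0,k]$. In this event, therefore, $\#(\tau,M_i)\leq k=\min M_i$. Since $M_i$ is infinite, it follows that $M_i\notin c_\tau$.

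Let $P$ be the law of $M_i$ for a uniformly random index $i$. The index of a test point occurs in the sample with probability at most $m/K$. Given that this index is $i$ and does not occur, the output has distribution $q_i(\vec M)$. Hence
\[\val(A,P)\leq m/K+k\gamma<\eta.\]

Finally, choose $k<b_0<\dots<b_k$ so that every $[b_j,b_{j+1})$ meets every $M_i$. Then $\tau=\{b_0,\dots,b_k\}$ belongs to $\sS$, and $P(c_\tau)=1$.
\end{proof}

\section{Hardness and Completeness}

In each reduction below, the positive instances are EMX learnable by deterministic learners. For the negative instances, every learner has arbitrarily small value on some finitely supported, realizable distribution. The lower bounds are therefore unaffected by forbidding randomization, by restricting to finitely supported or to realizable distributions, or by fixing one $\epsilon<1$.

\begin{thm}\label{countable}
Within the indices for effective concept classes, EMX learnability is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard.
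\end{thm}

\begin{proof}
By Proposition \ref{path} and Theorem \ref{core}, the class $\sC_T$ is learnable if and only if $T$ has a path. Every $\Sigma^1_1$ set has the form $\{n:T_n\text{ has a path}\}$ for a uniformly computable sequence of trees, so this gives the first assertion.

For the second, consider the concepts
\[d_{N,\tau}=\{e\oplus M: e\cap N\notin T\ \text{ or }\ e\subseteq N\ \text{ or }\ M\in c_\tau\}\qquad(N\in\omega,\ \tau\in\sS).\]
For computable $T$ they form an effective concept class, uniformly in $T$. If $T$ has no path, then the sets $d_{N,\emptyset}$ increase to $2^\omega$, and Example \ref{chain} applies. If $e$ is a path, then $e\oplus M\in d_{N,\tau}$ if and only if $M\in c_\tau$. On these instances, any learner is a Borel learner for $\sC_{\sS}$, and it fails by Theorem \ref{core}.
\end{proof}

\begin{cor}\label{nochar}
In the Polish space of sequences of closed subsets of $2^\omega$, the EMX learnable sequences form a set which is neither analytic nor coanalytic. Moreover, some effective concept class is EMX learnable with sample size $\lceil1/\epsilon\rceil$, but has no hyperarithmetical learner for any $\epsilon<1$.
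\end{cor}

\begin{proof}
Both reductions above are Borel functions of an arbitrary tree $T$, and the trees with a path form a complete analytic set. For the second statement, apply Proposition \ref{path} and Theorem \ref{core} to Kleene's computable tree which has paths but no hyperarithmetical path.
\end{proof}

Consider any criterion asserting that there is no countable configuration of instances, concepts, and distributions satisfying a given Borel condition. Finiteness of a combinatorial dimension has this form. So do finiteness of a scale-sensitive dimension at every scale and the absence of an infinite Littlestone-type tree. Every such criterion is coanalytic, so by Corollary \ref{nochar} none is equivalent to learnability.

To reach $\Sigma^1_2$, we ask the learner to find paths through continuum many trees at once. The $\Sigma^1_2$-completeness of the existence of a Borel uniformization is known; see \cite{AK}, and \cite{TV} for its use in Borel combinatorics. We include a proof of the effective form that we need.

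\begin{lem}\label{unif}
Let $S\subseteq\omega$ be $\Sigma^1_2$. There are trees $T_{n,y}$, uniformly computable from $n\in\omega$ and $y\in2^\omega$, with the following properties.
\begin{enumerate}
\item If $n\in S$, there is a Borel function $e$ such that $e(y)$ is a path through $T_{n,y}$ for every $y$.
\item If $n\notin S$, then for no $y$ does $T_{n,y}$ have a $\Delta^1_1(y)$ path.
\end{enumerate}
\end{lem}

\begin{proof}
The results quoted here are in Chapter 4 of \cite{Mosch}. By the Novikov--Kondo--Addison uniformization theorem, there is a $\Pi^1_1$ relation $Q(n,x)$ which has exactly one solution $x$ when $n\in S$, and none otherwise. By Kleene's theorem on restricted quantification, the relation $\exists x\in\Delta^1_1(y)\ Q(n,x)$ is $\Pi^1_1$. By the Spector--Gandy theorem, there are uniformly computable trees $V_{n,y}$ such that this relation holds if and only if $V_{n,y}$ has a $\Delta^1_1(y)$ path. Let $U_y$ be Kleene's tree relative to $y$, which has a path but no $\Delta^1_1(y)$ path. Set $T_{n,y}=V_{n,y}\cup U_y$. Then (2) is immediate.

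Suppose $Q(n,x)$ holds. Write $Q$ in the normal form which asserts that a tree computable from $n$ and $x$ is well-founded. Let $\alpha$ be the rank of this tree, and let the real $p$ code $\alpha$.

If $\omega_1^y>\alpha$, then $x$ is the only real whose tree has rank at most $\alpha$, and this is a $\Delta^1_1(y)$ condition. So $x\in\Delta^1_1(y)$, and $V_{n,y}$ has a $\Delta^1_1(y)$ path.

If $\omega_1^y\leq\alpha$, then every well-founded node of $U_y$ has rank less than $\alpha$. The set of nodes which lie on a path is then $\Delta^1_1(y,p)$, and so is the leftmost path.

Thus every section of the closed set of pairs $(y,e)$ with $e$ a path through $T_{n,y}$, viewed in $2^\omega\times\omega^\omega$, has a $\Delta^1_1(y,p)$ member. By the $\Delta$-uniformization criterion, such a set has a $\Delta^1_1(p)$ uniformization. This gives (1).
\end{proof}

\begin{thm}\label{complete}
Within the indices for parametrized concept classes, EMX learnability is $m$-complete $\Sigma^1_2$.
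\end{thm}

\begin{proof}
The upper bound is Proposition \ref{upper}. Let $S$ be $\Sigma^1_2$, and take the trees of Lemma \ref{unif}. For each $n$, let $\sC_n$ be given by the $\Pi^0_1$ classes
\[F_\tau=\{(y,\,y\oplus M):\tau\in T_{n,y}\cup\sS\text{ and }M\in c_\tau\},\]
where $\tau$ ranges over all finite sets. An index for $\sC_n$ is computable from $n$. The concept named by $(\tau,y)$ is either empty or a copy of $c_\tau$ in the fiber $\{y\oplus M:M\in2^\omega\}$.

Suppose $n\notin S$, and let $A$ be a learner. Choose $y$ such that $A$ is $\Delta^1_1(y)$. We define a $\Delta^1_1(y)$ learner $A'$ for $\sC_{T_{n,y}}$. On $M_1,\dots,M_m$, it runs $A$ on $y\oplus M_1,\dots,y\oplus M_m$. If $A$ outputs $(\tau,y)$ with $\tau\in T_{n,y}\cup\sS$, then $A'$ outputs $\tau$, and otherwise it outputs $\emptyset$. The value of $A'$ on any distribution is at least the value of $A$ on the copy of that distribution in the fiber of $y$. By Theorem \ref{core}, the class $\sC_n$ is not learnable.

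Suppose $n\in S$, and let $e$ be as in Lemma \ref{unif}. By Proposition \ref{path}, the Borel sets
\[G_N=\{y\oplus M:M\in c_{e(y)\cap N}\}\]
increase to $2^\omega$. Given a sample of size $m$, let $N$ be least such that $G_N$ contains it. Let $\hat y$ be the first coordinate which occurs most often, with ties broken by order of appearance. Output $(e(\hat y)\cap N,\hat y)$. The concept so named is the intersection of $G_N$ with the fiber of $\hat y$.

Write $p(y)$ for the probability of the fiber of $y$. No concept has probability greater than $\max_yp(y)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical frequencies approximate $p$ uniformly with expected error $O(m^{-1/2})$, independently of $P$. Together with Example \ref{chain}, this shows that the learner has value at least
\[\max_yp(y)-O(m^{-1/2})-\frac1{m+1}.\]
Hence $\sC_n$ is EMX learnable.
\end{proof}

The upper bound and all three reductions apply equally to realizable learnability. By Example \ref{multi}, they therefore apply to proper PAC learnability of $\sH(\sC)$, and the proof of Theorem \ref{main} is complete.

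In Theorem \ref{complete}, the parameter serves only to keep the fibers apart. We do not know whether it can be removed.

\begin{prob}
Is EMX learnability $m$-complete $\Sigma^1_2$ within the indices for effective concept classes?
\end{prob}

\begin{thebibliography}{10}

\bibitem{AK}
S.~Adams and A.~S. Kechris, \emph{Linear algebraic groups and countable Borel equivalence relations}, Journal of the American Mathematical Society \textbf{13} (2000), 909--943.

\bibitem{ADDST}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng, \emph{Proper learnability and the role of unlabeled data}, Algorithmic Learning Theory, 2025.

\bibitem{BHMSY}
S.~Ben-David, P.~Hrube\v s, S.~Moran, A.~Shpilka, and A.~Yehudayoff, \emph{Learnability can be undecidable}, Nature Machine Intelligence \textbf{1} (2019), 44--48.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, \emph{Learnability and the Vapnik-Chervonenkis dimension}, Journal of the ACM \textbf{36} (1989), 929--965.

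\bibitem{BHMvHY}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff, \emph{A theory of universal learning}, ACM Symposium on Theory of Computing, 2021.

\bibitem{BCDMY}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff, \emph{A characterization of multiclass learnability}, IEEE Symposium on Foundations of Computer Science, 2022.

\bibitem{Calvert}
W.~Calvert, \emph{PAC learning, VC dimension, and the arithmetic hierarchy}, arXiv:1406.1111, 2014.

\bibitem{DS}
A.~Daniely and S.~Shalev-Shwartz, \emph{Optimal learners for multiclass problems}, Conference on Learning Theory, 2014.

\bibitem{Furstenberg}
H.~Furstenberg, \emph{Recurrence in ergodic theory and combinatorial number theory}, Princeton University Press, 1981.

\bibitem{Hart}
K.~P. Hart, \emph{Machine learning and the Continuum Hypothesis}, Nieuw Archief voor Wiskunde (5) \textbf{20} (2019), 214--217.

\bibitem{Kechris}
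A.~S. Kechris, \emph{Measure and category in effective descriptive set theory}, Annals of Mathematical Logic \textbf{5} (1973), 337--384.

\bibitem{Kuratowski}
K.~Kuratowski, \emph{Sur une caract\'erisation des alephs}, Fundamenta Mathematicae \textbf{38} (1951), 14--17.

\bibitem{LB}
T.~Lechner and S.~Ben-David, \emph{Impossibility of characterizing distribution learning --- a simple solution to a long-standing problem}, arXiv:2304.08712, 2023.

\bibitem{Mosch}
Y.~N. Moschovakis, \emph{Descriptive set theory}, 2nd ed., American Mathematical Society, 2009.

\bibitem{SSSS}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, \emph{Learnability, stability and uniform convergence}, Journal of Machine Learning Research \textbf{11} (2010), 2635--2670.

\bibitem{Sterkenburg}
T.~F. Sterkenburg, \emph{On characterizations of learnability with computable learners}, Conference on Learning Theory, 2022.

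\bibitem{TV}
S.~Todor\v cevi\'c and Z.~Vidny\'anszky, \emph{A complexity problem for Borel graphs}, Inventiones Mathematicae \textbf{226} (2021), 225--249.

\bibitem{Vapnik}
V.~N. Vapnik, \emph{The nature of statistical learning theory}, Springer, 1995.

\end{thebibliography}

\end{document}
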